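# How Long Do Rare Faults Stay Masked? A Power Law for Systems without Dormant Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faults are masked for as long as no user can tell an implementation from its specification. We determine the order of magnitude of this time when faults have a small probability $\varepsilon$. The specification is a finite probabilistic machine whose state is determined by its inputs and outputs. The implementation is a finite machine with hidden state whose probabilities are polynomials in $\varepsilon$. We assume that it is correct and recurrent for $\varepsilon=0$, and that no fault can stay dormant. Under these assumptions, faults stay masked from the best adaptive user for $\varepsilon^{-\kappa+o(1)}$ rounds. We give a formula for $\kappa$ and an algorithm that approximates it to any precision. The exponent can be transcendental, so neither the stochastic masking game nor any other semialgebraic measure has the right order in general. Finally, it is undecidable whether $\kappa\ge2$, and the exponent cannot even be approximated if dormant faults are allowed.

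## 1 Introduction

Critical systems are built on the assumption that their components will sometimes fail. A memory may flip a bit, a channel may drop a message, and a random number generator may get stuck for a while. Designers respond with replication, refreshing and recovery, and they need a number by which to compare these mechanisms. In *masking fault-tolerance* [13], the requirement is that users do not notice the faults. The natural number is thus the time during which no user can distinguish the faulty implementation from its nominal model.

Castro, D'Argenio, Demasi and Putruele [5, 6] measure masking by means of games. In the probabilistic game of [6], a Refuter chooses transitions, a Verifier couples the two systems, and the payoff counts the progress made before they disagree. The Refuter sees the hidden state, and the Verifier must build her coupling one step at a time. The value is therefore only a lower bound on the time during which faults go unnoticed. That time is harder to analyze. If the nominal model is randomized, every trace of the implementation may be legal, and faults show only in the statistics of a long interaction.

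In this paper we determine its order of magnitude for rare faults. We consider finite nominal models whose state is determined by the trace, and finite implementations whose probabilities are polynomials in a fault parameter $\varepsilon$. The fault-free implementation must be correct and recurrent, and faults must not stay dormant (Definition 2). We prove that the masking time is then $\varepsilon^{-\kappa+o(1)}$, where
$$\kappa=\min\Big\{k,\ \min_j\ j\,\alpha_j\Big\}.$$
Here $k$ is the least number of faults that can break the system. The number $\alpha_j\in[1,2]$ is a critical moment of the $j$-th Taylor coefficient of a likelihood ratio.

The formula contains two familiar regimes. A system that breaks after $k$ faults lasts about $\varepsilon^{-k}$ rounds, and a bias of size $\varepsilon^j$ is found after about $\varepsilon^{-2j}$ rounds. It also has a third regime, in which the user waits for an exceptionally revealing stretch of the trace. There the *speed of recovery* changes the exponent, whereas in the game it may change only a constant. For a two-state random bit generator we obtain $\kappa=\log2/\log(3/2)$, which is transcendental. Hence no finite system of semialgebraic Bellman equations gives the right order for all systems.

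The proof has to overcome three difficulties. First, the user is adaptive and acts for a number of rounds polynomial in $1/\varepsilon$. We show that experiments of polylogarithmic length determine the answer. Second, likelihood ratios have heavy tails, and Taylor coefficients of different orders may cancel. We place all the coefficients in one linear system that does not depend on $\varepsilon$, and show that it expands uniformly once its slowly growing part is factored out. Third, computing $\kappa$ requires finite certificates on both sides of each critical moment.

In summary, Sec. 3 defines the measure and states the power law, and Sec. 4 proves it. Sec. 5 gives the algorithm, compares the measure with the game, and proves two undecidability results that mark the limits of the algorithm.

## 2 Preliminaries

Fix finite sets $I$ of inputs and $O$ of outputs. A *letter* is a pair $a=(i,o)$ and describes one round. A *machine* has a finite set of states, an initial state $x_0$, and probabilities $q(o,y\mid x,i)$ of answering input $i$ in state $x$ by outputting $o$ and moving to $y$. The probability of a word is the probability of producing its outputs when fed its inputs.

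A *nominal model* $A$ is a machine with rational probabilities whose next state is a function of the current state and letter. Its outputs may be random. We assume that all its states are reachable from the initial state $s_0$. We write $P_s(w)$ for the probability of the word $w$ from state $s$, and $P=P_{s_0}$. The word $w$ is *allowed* at $s$ if $P_s(w)>0$, and then $s\cdot w$ is the state it leads to.

An *implementation* $A_\varepsilon$ is given by polynomials $q_\varepsilon(o,y\mid x,i)\in\mathbb Q[\varepsilon]$ that define a machine for all small $\varepsilon\ge0$. Its next state need not be determined by the letter. We write $Q_\varepsilon(w)$ for the probability of $w$ from $x_0$.

A *user* is a function $\sigma:(I\times O)^*\to I$. An *experiment* at $s$ is a user together with a rule for stopping within a bounded number of rounds. We identify it with the set $E$ of words allowed at $s$ on which it stops. Thus $\sum_{w\in E}P_s(w)=1$, and we write
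$$\mathbb E_E[f]=\sum_{w\in E}P_s(w)f(w).$$
The *depth* of $E$ is the largest length of a word in $E$. We say that $E$ has *length* $n$ if all its words have length $n$. Every allowed word $w$ belongs to an experiment of length $|w|$.

The *affinity* of two subprobability vectors $\mu,\mu'$ is $\mathrm{aff}(\mu,\mu')=\sum_w\sqrt{\mu(w)\mu'(w)}$. It is multiplicative on product measures, and
$$\sum_w\min(\mu(w),\mu'(w))\le\mathrm{aff}(\mu,\mu'),\qquad \|\mu-\mu'\|_1\le\sqrt{8(1-\mathrm{aff}(\mu,\mu'))}.\tag{1}$$

We write $\tau_1(M)\ge\tau_2(M)$ for the two largest singular values of a matrix $M$, with $\tau_2=0$ if $M$ has a single row or column. So $\tau_2(M)$ is the distance from $M$ to the matrices of rank at most one. Put $\psi(M)=\sqrt{\tau_1(M)\tau_2(M)}$. Then $\psi(M)^2$ is the operator norm of the matrix of $2\times2$ minors of $M$, and $\psi(MN)\le\psi(M)\psi(N)$. Finally, $e_z$ denotes a unit row vector and $\mathbf 1$ the all-ones column vector.

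## 3 Observable Masking

We first define the masking time and relate it to the masking game. We then introduce our class of systems and state the main theorem.

*The measure.* A user plays against one of the two machines and sees only the trace.

**Definition 1.** Let $\Delta_T^\sigma(\varepsilon)$ be the total variation distance between the laws of the first $T$ letters of $A$ and $A_\varepsilon$ under $\sigma$. The *advantage* at time $T$ and the *masking time* are
$$\Delta_T(\varepsilon)=\max_\sigma\Delta^\sigma_T(\varepsilon),\qquad W(\varepsilon)=\inf_\sigma\sum_{T\ge0}\big(1-\Delta_T^\sigma(\varepsilon)\big).$$

Under any coupling, the two traces agree for $T$ rounds with probability at most $1-\Delta^\sigma_T$. Some coupling attains this bound for all $T$ at once [23, Thm. 1.2]. So $W$ is the expected time of the first disagreement when the Refuter sees only the trace and the Verifier may use any coupling of the traces.

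By convexity, randomization does not help the user. In particular, suppose that a randomized user can guess the machine at each time $T$, with two error probabilities whose sum is $e_T$. Then $1-\Delta_T\le e_T$ and $W\le\sum_Te_T$.

**Example 1.** The nominal model has one input and outputs a fair bit in every round. The implementation has two states. In state $\mathtt{ok}$ it outputs a fair bit and, independently, moves to $\mathtt{stuck}$ with probability $\varepsilon$. In state $\mathtt{stuck}$ it outputs $1$, stays there with a rational probability $r\in(1/2,1)$, and otherwise returns to $\mathtt{ok}$. Every trace of this implementation is allowed.

In [6] the Refuter can also choose how a fault acts. Finitely many hidden choices of this kind can be treated as inputs. Indeed, suppose that a scheduler resolves them while seeing the whole run. Averaging over the hidden past gives a randomized scheduler with the same trace law that depends only on the trace and the current state. This is a mixture of deterministic schedulers of the same kind, and by convexity it suffices to consider those. Such a scheduler and a user together form a single user, whose inputs are pairs of an element of $I$ and a map from states to choices. Our results apply whenever the machine with these enlarged inputs meets their hypotheses.

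*The masking game.* Encode a round as an input transition followed by an output transition, and award one milestone for each input. The Bellman equations of [6] then reduce to
$$V(s,x)=1+\min_{i}\max_{\omega}\sum_{o,y}\omega\big(o,(o,y)\big)\,V\big(s\cdot(i,o),y\big),$$
where $\omega$ ranges over the couplings of the nominal output distribution with $q_\varepsilon(\cdot,\cdot\mid x,i)$. Let $V(\varepsilon)$ be the value at $(s_0,x_0)$ of the least solution in $[0,\infty]$.

**Proposition 1.** $V(\varepsilon)\le W(\varepsilon)$.

*Proof.* The least solution is the limit of the values $V_n$ of the games with $n$ rounds. Let an optimal Verifier for $n$ rounds play against a Refuter who follows $\sigma$. This gives a coupling of the traces, continued independently after their first disagreement. Hence $V_n\le\sum_{T<n}(1-\Delta^\sigma_T)$. ∎

*Systems without dormant faults.* The *joint graph* has as vertices the pairs $(s,x)$ and a vertex $\bot$ with a loop of weight $0$. Each nonzero polynomial $q_\varepsilon(o,y\mid x,i)$ gives an edge from $(s,x)$. The edge leads to $(s\cdot(i,o),y)$ if $(i,o)$ is allowed at $s$, and to $\bot$ otherwise. Its *weight* is the order of vanishing of the polynomial at $\varepsilon=0$. We keep only the vertices reachable from $z_0=(s_0,x_0)$.

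Edges of weight $0$ are *fault-free*. A *component* is a bottom strongly connected component of the fault-free edges. A vertex is

- *broken* if it lies in a component that does not contain $z_0$;
- *exposed* if it has a fault-free path, possibly empty, to a broken vertex;
- *safe* if it is not exposed.

Let $Z$ be the set of safe vertices, and $Z_s$ the set of those with first coordinate $s$. For $a$ allowed at $s$, let $M_a(\varepsilon)$ be the $Z_s\times Z_{s\cdot a}$ matrix of transition probabilities with letter $a$. For an allowed word $w$, let $M_w(\varepsilon)$ be the product of these matrices along $w$. The state $s$ is left implicit.

**Definition 2.** The pair $(A,A_\varepsilon)$ is *admissible* if the following hold.

- **(H1)** $Q_0=P$, and $z_0$ lies in a component $H$.
- **(H2)** Every component other than $H$ and $\{\bot\}$ is statistically visible. That is, for $\varepsilon=0$ and uniformly random inputs, some event of the form "the nominal state is $s$ and the next letters spell $w$" has a different long-run frequency in that component than in $H$.
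- **(H3)** As $n\to\infty$, $\sum_{w\in E}\tau_2(M_w(0))\to0$, uniformly over all states $s$ and all experiments $E$ of length $n$ at $s$.

Condition (H1) says that the fault-free implementation is correct and recurrent. The other two conditions exclude dormant faults. By (H2), permanent damage is visible. By (H3), the hidden part of a safe state is eventually forgotten or disclosed by the trace.

Condition (H3) holds, in particular, for *self-stabilizing* implementations. By this we mean that each $Z_s$ contains exactly one vertex of $H$, and that for $\varepsilon=0$ every safe vertex leads to $H$ within $n$ rounds with probability tending to $1$, uniformly over users. In that case $M_w(0)$ differs from a matrix with a single nonzero column by entries whose total, summed over $E$, tends to $0$. Example 1 is self-stabilizing and has no broken vertices, so it is admissible.

*The masking order.* Fix an admissible pair. Let $k\ge1$ be the least weight of a path from $z_0$ to an exposed vertex, with $k=\infty$ if there is none.

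Call a transition from a safe vertex to an exposed one an *exposure*. The *restart process* runs on $Z$ like the implementation, except that every exposure is redirected to $z_0$. With uniformly random inputs it is a Markov chain.

Every safe vertex has a fault-free path to $z_0$ inside $Z$. So this chain has a unique stationary distribution $\pi_\varepsilon$ for all small $\varepsilon\ge0$. By Cramer's rule, $\pi_\varepsilon$ is a rational function of $\varepsilon$ with no pole at $0$. By (H1), each $Z_s$ meets $H$. Hence $\pi_0(Z_s)>0$, and the nominal model is strongly connected. Let $b_s(\varepsilon)$ be $\pi_\varepsilon$ conditioned on $Z_s$, and put
$$\bar Q_s(w)=b_s(\varepsilon)M_w(\varepsilon)\mathbf 1 .$$

For $\varepsilon=0$ we have $\bar Q_s=P_s$. To see this, note that by (H1) the identity $vM_w(0)\mathbf 1=(v\mathbf 1)P_s(w)$ holds for each $v=e_{z_0}M_u(0)$ with $s_0\cdot u=s$. The vector $b_s(0)$ is a limit of linear combinations of these vectors. We can therefore write, for allowed $w$,
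$$\frac{\bar Q_s(w)}{P_s(w)}=1+R_s(w),\qquad R_s(w)=\sum_{j\ge1}\varepsilon^jR_{j,s}(w).$$
The functions $R_{j,s}$ do not depend on $\varepsilon$. We write $R_j\neq0$ if $R_{j,s}$ is not identically zero for some $s$.

**Definition 3.** A function $f$ on the words allowed at $s$ is *$\alpha$-tame* if $\mathbb E_E|f|^\alpha$ is bounded by a polynomial in the depth of $E$. If $R_j\ne0$, let
$$\alpha_j=\sup\{\alpha\in[1,2] : R_{j,s}\text{ is $\alpha$-tame for every }s\}.$$
The *masking order* is $\kappa=\min\{k,\ \min_{j:R_j\ne0}j\alpha_j\}\in[1,\infty]$.

Lemma 1(c) below shows that each $R_{j,s}$ is $1$-tame, so $\alpha_j$ is well defined. By Jensen's inequality, tameness is preserved when $\alpha$ decreases.

**Theorem 1.** *Let $(A,A_\varepsilon)$ be admissible. If $\kappa<\infty$, then, as $\varepsilon\to0$,*
$$W(\varepsilon)=\varepsilon^{-\kappa+o(1)}.$$
*Moreover, for every $\eta>0$, the advantage $\Delta_T(\varepsilon)$ tends to $0$ if $T\le\varepsilon^{-\kappa+\eta}$, and to $1$ if $T\ge\varepsilon^{-\kappa-\eta}$. If $\kappa=\infty$, then $W(\varepsilon)=\infty$ for all small $\varepsilon$.*

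## 4 Quantifying the Masking Time

This section proves Theorem 1. Throughout, the pair is admissible, $\varepsilon$ is small, and $\ell=\lceil\log^2(1/\varepsilon)\rceil$. The letters $c,C$ denote positive constants that do not depend on $\varepsilon$ or on the user, and that may change from line to line. A quantity is *negligible* if it is $O(\varepsilon^m)$ for every $m$; an example is $e^{-c\ell}$. The central quantity is
$$h=\max_{s}\ \max_{E\text{ of depth}\le\ell+1}\Big(1-\sum_{w\in E}\sqrt{P_s(w)\bar Q_s(w)}\Big),$$
which measures the evidence that one short experiment can provide. We first estimate $h$ and then relate it to long interactions.

*Basic estimates.* A *shuffle* consists of $\ell$ steps. Each step, with probability $1/2$, plays one round with a uniformly random input, and otherwise does nothing. From any safe vertex, the restart process is at $z_0$ after $|Z|$ steps with probability at least $c$. By Doeblin's coupling argument, its law after a shuffle is at negligible distance from $\pi_\varepsilon$. The same holds for the nominal model, with limit $s\mapsto\pi_0(Z_s)$.

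Put $\tilde Q(w)=e_{z_0}M_w(\varepsilon)\mathbf 1$. This is the probability of $w$ with no exposure, so $\tilde Q(w)\le Q_\varepsilon(w)$.

**Lemma 1.**

*(a) For allowed words, $\tilde Q(w)\ge(1-C\varepsilon)^{|w|}P(w)$. If $|w|\le\ell$, then $\bar Q_s(w)\ge P_s(w)/4$.*

*(b) Started from $\pi_\varepsilon$, and however the inputs are chosen, the restart process has an exposure within $3\ell$ rounds with probability at most $C(\ell\varepsilon)^k$. For $k=\infty$ this bound is read as $0$.*

*(c) If $E$ has depth at most $n$, then $\mathbb E_E|R_{j,s}|\le C(n+C)^j$, with $C$ independent of $j$ and $n$. In particular, for fixed $J$ and depth at most $\ell+1$,*
$$\mathbb E_E\Big|R_s-\sum_{j=1}^J\varepsilon^jR_{j,s}\Big|=O\big((\ell\varepsilon)^{J+1}\big).$$

*Proof.* (a) Entrywise, $M_a(\varepsilon)\ge(1-C\varepsilon)M_a(0)$ and $b_s(\varepsilon)\ge(1-C\varepsilon)b_s(0)$.

(b) Let $k<\infty$. In any round, an edge of weight at least $m\ge1$ is taken with conditional probability at most $C\varepsilon^m$. By a union bound over multisets of $k$ rounds, $4\ell$ rounds accumulate weight at least $k$ with probability at most $C(\ell\varepsilon)^k$. From $z_0$, an exposure requires this much weight. Finally, $\pi_\varepsilon$ is at negligible distance from the law after a shuffle started at $z_0$.

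(c) Replace $\varepsilon$ by a small complex number $\zeta$. For each input $i$ and vertex $z$,
$$\sum_{o,z'}|M_{(i,o)}(\zeta)(z,z')|\le1+C|\zeta|.$$
Hence $\sum_{w\in E}|b_s(\zeta)M_w(\zeta)\mathbf 1|\le C(1+C|\zeta|)^n$. This is bounded on the circle $|\zeta|=1/(n+C)$, inside which $b_s$ has no pole if $C$ is large. Apply Cauchy's formula on that circle to each $w$ and sum over $E$. This gives the first claim, and summing over $j>J$ gives the second. ∎

The next lemma says that (H3) survives small perturbations.

**Lemma 2.** *For all small $\varepsilon\ge0$ and all experiments $E$ of length $n$, $\sum_{w\in E}\psi(M_w(\varepsilon))\le Ce^{-cn}$.*

*Proof.* The norm $\tau_1$ of a nonnegative matrix is at most the sum of its entries. So $\sum_E\psi(M_w)\le\sum_E\tau_1(M_w)\le|Z|$. By Cauchy–Schwarz and (H3), there is $n_0$ such that $\sum_E\psi(M_w(0))<1/2$ for all experiments of length $n_0$. There are finitely many of these, so the inequality persists for small $\varepsilon$. By submultiplicativity, the sum for length $n$ is at most $|Z|\,2^{-\lfloor n/n_0\rfloor}$. ∎

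*Growth of moments.* A *representation* $G$ consists of a finite-dimensional real normed space $G_s$ for each nominal state $s$, and a linear map $f\mapsto f\cdot a$ from $G_s$ to $G_{s\cdot a}$ for each letter $a$ allowed at $s$. A *subrepresentation* is a family of subspaces closed under these maps. Quotients carry the quotient norm.

A vector $f\in G_s$ is *$\alpha$-tame* if the function $w\mapsto\|f\cdot w\|$ is, and $G$ is $\alpha$-tame if all its vectors are. We call $G$ *$\alpha$-expanding* if there is $m$ such that every $f$, in every $G_s$, has an experiment $E$ of depth at most $m$ with
$$\mathbb E_E\|f\cdot w\|^\alpha\ge2\|f\|^\alpha.\tag{2}$$

**Lemma 3.** *Let $\alpha\ge1$.*

*(a) The $\alpha$-tame vectors of $G$ form a subrepresentation $G^\alpha$.*

*(b) If $G'$ is an $\alpha$-tame subrepresentation and the image of $f$ in $G/G'$ is $\alpha$-tame, then $f$ is $\alpha$-tame.*

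*(c) $G/G^\alpha$ is $\alpha$-expanding.*

*(d) If $G$ is $\alpha$-expanding and $0<\|f\|<1$, there is an experiment of depth at most $C(1+\log(1/\|f\|))$ in which $\|f\cdot w\|\ge1$ with probability at least $c\|f\|^\alpha$. The constants do not depend on $f$.*

*Proof.* (a) Sums of tame vectors are tame by Minkowski's inequality. Any experiment at $s\cdot a$ can be appended to the letter $a$, which has positive probability. So $f\cdot a$ is tame whenever $f$ is.

(b) Choose linear projections $\Pi:G_s\to G'_s$, and write $|g|$ for the quotient norm of $g$. Then $\|g-\Pi g\|\le C|g|$, so it suffices to bound the moments of $\Pi(f\cdot w)$. Define $y(u)=\Pi f$ if $u$ is empty, and
$$y(ua)=\Pi(f\cdot ua)-\big(\Pi(f\cdot u)\big)\cdot a=\Pi\Big(\big(f\cdot u-\Pi(f\cdot u)\big)\cdot a\Big).$$
These vectors lie in $G'$ and satisfy $\|y(ua)\|\le C|f\cdot u|$. By telescoping,
$$\Pi(f\cdot w)=\sum_{w=uv}y(u)\cdot v.$$

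Expanding in bases of $G'$, we obtain one polynomial $p$ with $\mathbb E_E\|g\cdot v\|^\alpha\le p(n)\|g\|^\alpha$ for all $g$ in $G'$ and all experiments of depth at most $n$. Fix an experiment of depth $n$, and consider the term with $|u|=t$, taken to be zero if $|w|<t$. Given $u$, the rest of the experiment has depth at most $n$. So the $\alpha$-th moment of this term is at most $p(n)\,\mathbb E\|y(u)\|^\alpha$. This is polynomial in $n$, because the image of $f$ is tame. There are $n+1$ terms, and Minkowski's inequality concludes.

(c) By (b), no nonzero vector of $G/G^\alpha$ is tame. So every unit vector satisfies (2) strictly for some experiment. The same experiment works in a neighborhood of that vector. By compactness, finitely many experiments suffice.

(d) Let $N=\lceil\log_2(2/\|f\|^\alpha)\rceil$. Perform experiments satisfying (2) in succession, each chosen for the current vector. Stop when one of them ends with norm at least $1$, or after $N$ of them. If $\nu$ is the number performed, then by induction
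$$\mathbb E\big[2^{-\nu}\|f\cdot w\|^\alpha\big]\ge\|f\|^\alpha.$$
Outcomes with final norm below $1$ have $\nu=N$, and so contribute at most $\|f\|^\alpha/2$. The final norm is always at most a constant, since the last experiment starts below $1$ and has depth at most $m$. Hence the other outcomes have probability at least $c\|f\|^\alpha$. ∎

We apply this lemma to a representation that contains all the relevant Taylor coefficients. For $z\in Z_s$, let $\chi_{z,j}(w)$ be the coefficient of $\varepsilon^j$ in $e_zM_w(\varepsilon)\mathbf 1/P_s(w)$. Put
$$F^{(J)}_s=\mathrm{span}\{\chi_{z,j}:z\in Z_s,\ 0\le j\le J\},\qquad(f\cdot a)(v)=f(av).$$
Since $M_{av}=M_aM_v$, this is a representation. It does not depend on $\varepsilon$. It contains the constant functions and every $R_{j,s}$ with $j\le J$.

We use the norm $\|f\|=\max_{|v|\le d}|f(v)|$, with $d$ large enough for this to be a norm. Clearly $|f(w)|\le\|f\cdot w\|$. Conversely, after any $w$, an experiment of depth at most $d$ produces a word $v$ with $|f(wv)|=\|f\cdot w\|$ with probability at least $c$. So $f$ is tame as a function if and only if it is tame as a vector.

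**Lemma 4.** *If $\kappa<\infty$, then $h\le\varepsilon^{\kappa-o(1)}$. If moreover $\kappa<k$, then $h\ge\varepsilon^{\kappa+o(1)}$.*

*Proof.* Let $\varphi(t)=\min(t^2,|t|)$. We use three elementary inequalities:

- $\varphi(t)/6\le(\sqrt{1+t}-1)^2\le\varphi(t)$ for $t\ge-1$;
- $\varphi(t)\le|t|^\alpha$ for $\alpha\in[1,2]$;
- $\varphi(t_1+\dots+t_m)\le m^2\sum_i\varphi(t_i)$.

For every experiment $E$ at $s$,
$$1-\sum_E\sqrt{P_s\bar Q_s}=\tfrac12\,\mathbb E_E\big(\sqrt{1+R_s}-1\big)^2+\tfrac12\Big(1-\sum_E\bar Q_s\Big).\tag{3}$$
Take $J=\lceil2\kappa\rceil$ and $f_\varepsilon=\sum_{j=1}^J\varepsilon^jR_{j,s}$. By Lemma 1(c), $\mathbb E_E|R_s-f_\varepsilon|=o(\varepsilon^{2\kappa})$, uniformly over experiments of depth at most $\ell+1$.

For the upper bound, the last bracket in (3) is the probability of an exposure during $E$ when starting from $b_s$. It is $O((\ell\varepsilon)^k)$ by Lemma 1(b), since $\pi_\varepsilon(Z_s)\ge c$. If $R_{j,s}$ is $\alpha$-tame, then
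$$\mathbb E_E\,\varphi(\varepsilon^jR_{j,s})\le\varepsilon^{j\alpha}\,\mathrm{poly}(\ell).$$
We may take $\alpha$ arbitrarily close to $\alpha_j$. Summing over $j\le J$ and adding the remainder gives $h\le\varepsilon^{\kappa-o(1)}$.

For the lower bound, choose $j$ with $\kappa=j\alpha_j$, so that $j\le\kappa$. Suppose first that $\alpha_j=2$. Choose $s$ and $w$ with $R_{j,s}(w)\ne0$. Then $|R_s(w)|\ge c\varepsilon^j$, and a fixed experiment containing $w$ gives $h\ge c\varepsilon^{2j}$.

Suppose now that $\alpha_j<2$. Fix $\alpha\in(\alpha_j,2]$, and choose $s$ such that $R_{j,s}$ is not $\alpha$-tame. Consider the image of $f_\varepsilon$ in the quotient of $F^{(J)}$ by its $\alpha$-tame vectors. It is a polynomial in $\varepsilon$ with no constant term and with a nonzero coefficient of $\varepsilon^j$. Its norm therefore lies between $c\varepsilon^j$ and $C\varepsilon$.

By Lemma 3(c,d), an experiment of depth $O(\log(1/\varepsilon))$ reaches $\|f_\varepsilon\cdot w\|\ge1$ with probability at least $c\varepsilon^{j\alpha}$. Extending it by at most $d$ rounds gives an experiment $E$ of depth at most $\ell+1$ with $\mathbb E_E\,\varphi(f_\varepsilon)\ge c\varepsilon^{j\alpha}$. Now $\varphi(f_\varepsilon)\le4\varphi(R_s)+4|R_s-f_\varepsilon|$ and $j\alpha\le2\kappa$. So (3) gives $h\ge c\varepsilon^{j\alpha}$. Since $\alpha$ can be arbitrarily close to $\alpha_j$, the bound follows. ∎

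*From short experiments to long interactions.* We next show that no user can gather evidence faster than about $h$ per round. The reason is that the last $\ell$ letters almost determine the user's belief about the hidden state.

**Lemma 5.** *If $1\le T\le\varepsilon^{-C}$ and $Th\to0$, then $\Delta_T(\varepsilon)\to0$.*

*Proof.* Fix a user $\sigma$. A *history* is an allowed word consistent with $\sigma$. For a distribution $\beta$ on $Z_s$ and an input $i$, put
$$g(\beta,i)=1-\sum_o\sqrt{P_s(i,o)\;\beta M_{(i,o)}\mathbf 1}\ \in[0,1],$$
where the sum is over allowed outputs. By Cauchy–Schwarz,
$$|g(\beta,i)-g(\beta',i)|\le\|\beta-\beta'\|_1^{1/2}.\tag{4}$$

For a history $v$, let $\beta(v)=e_{z_0}M_v/\tilde Q(v)$. If $|v|<\ell$, let $\beta'(v)=\beta(v)$. Otherwise write $v=uw$ with $|w|=\ell$, put $s=s_0\cdot u$, and let $\beta'(v)=b_sM_w/\bar Q_s(w)$. The denominators are positive by Lemma 1(a). Write $g(v)=g(\beta(v),\sigma(v))$ and $g'(v)=g(\beta'(v),\sigma(v))$.

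*Step 1: the sum of $g'$ is small.* Fix $u$ and sum over its continuations $w$ of length $\ell$. The quantity
$$\sum_w\sqrt{P_s(w)\bar Q_s(w)}\;g'(uw)$$
is the loss of affinity between lengths $\ell$ and $\ell+1$, so it is at most $h$. By Lemma 1(a), $\sum_wP_s(w)g'(uw)\le2h$. For histories shorter than $\ell$, the same argument with $\tilde Q$ gives the bound $C\varepsilon\ell$. Hence, if $v_t$ is the history after $t$ rounds of the nominal model,
$$\sum_{t<T}\mathbb E[g'(v_t)]\le2Th+C\varepsilon\ell^2=:\lambda^2.\tag{5}$$
Note that $\lambda\to0$.

*Step 2: the two beliefs are almost always close.* Let $\theta=(\lambda/T)^2$, which is at least a fixed power of $\varepsilon$. Call $v$ *unstable* if $\|\beta(v)-\beta'(v)\|_1>\theta$. For an unstable $v=uw$, let $\xi=\beta(u)M_w$ and $\xi'=b_sM_w$. Then
$$\theta<\frac{\sum_{z,z'}|\xi_z\xi'_{z'}-\xi_{z'}\xi'_z|}{(\xi\mathbf 1)(\xi'\mathbf 1)}\le\frac{C\psi(M_w)^2}{(\xi\mathbf 1)(\xi'\mathbf 1)}.$$
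So one of $\xi\mathbf 1=\tilde Q(v)/\tilde Q(u)$ and $\xi'\mathbf 1=\bar Q_s(w)$ is at most $C\theta^{-1/2}\psi(M_w)$. Using Lemma 1(a) in the second case, we obtain
$$\tilde Q(v)\le C\theta^{-1/2}\tilde Q(u)\psi(M_w)\qquad\text{or}\qquad P(v)\le C\theta^{-1/2}P(u)\psi(M_w).$$
Sum over $w$ using Lemma 2, then over $u$, and then over the at most $T$ lengths. The unstable histories shorter than $T$ thus split into a set of negligible total $\tilde Q$-weight and a set of negligible total $P$-weight.

*Step 3: stopping.* Let $E$ follow $\sigma$ and stop at the first history $v$ that has length $T$, is unstable, or satisfies $\sum_{u\preceq v}g'(u)>\lambda$. Here $\preceq$ is the prefix order. By (4), every $v\in E$ satisfies
$$\sum_{u\prec v}g(u)\le\lambda+T\sqrt\theta=2\lambda.$$
Summing over the allowed letters $a$ with input $\sigma(u)$, we have
$$\sum_a\sqrt{P(ua)\tilde Q(ua)}=\sqrt{P(u)\tilde Q(u)}\,(1-g(u)).$$
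Induction on the tree of $E$ therefore gives
$$\sum_{v\in E}\frac{\sqrt{P(v)\tilde Q(v)}}{\prod_{u\prec v}(1-g(u))}=1.$$
Every denominator is at least $1-2\lambda$. So the affinity on $E$ is at least $1-2\lambda$, and (1) gives $\sum_E|P-\tilde Q|\le4\sqrt\lambda$.

By (5) and Markov's inequality, the sum of $g'$ exceeds $\lambda$ before time $T$ with $P$-probability at most $\lambda$. By Step 2 and the bound just proved, $E$ stops before time $T$ at an unstable history with $P$-probability at most $4\sqrt\lambda+o(1)$. Since $\tilde Q\le Q_\varepsilon$,
$$1-\Delta_T^\sigma\ge\sum_{v\in E,\ |v|=T}\min\big(P(v),\tilde Q(v)\big)\ge1-\lambda-8\sqrt\lambda-o(1).$$
All the estimates are uniform in $\sigma$. ∎

For the converse we construct a test. It must work from every vertex, so that it can be repeated.

**Lemma 6.** *Let $\kappa<\infty$ and $\eta>0$. There is a randomized test of $O(\ell\varepsilon^{-\kappa-\eta})$ rounds that rejects the nominal model with probability $o(1)$ from every state, and rejects the implementation with probability $1-o(1)$ from every vertex of the joint graph.*

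*Proof.* The user tracks the nominal state, and rejects if a letter that is not allowed has ever occurred.

A *screen* consists of $2\ell$ rounds with uniformly random inputs. It rejects if, in the last $\ell$ rounds, the frequency of one of the finitely many events from (H2) differs from its nominal value by more than a fixed small constant. Empirical frequencies in a finite irreducible Markov chain concentrate exponentially fast. So a screen rejects the nominal model with negligible probability.

During a screen, the law of the implementation's run is within $O(\varepsilon\ell)$ of its law for $\varepsilon=0$. For $\varepsilon=0$, the run enters a component within $\ell$ rounds, except with negligible probability. Hence, with probability $1-o(1)$, a screen started at any vertex either rejects or ends in $H$. Likewise, a screen started at a broken vertex rejects with probability $1-o(1)$.

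*Case $\kappa=k$.* There is a constant $d_0$ such that every vertex has a path of length $d_0$ and weight at most $k$ to a broken vertex. Repeat the following $\lceil\varepsilon^{-k-\eta}\rceil$ times: play $d_0$ uniformly random inputs, and then a screen. Each repetition rejects the implementation with conditional probability at least $c\varepsilon^k$. The total probability of rejecting the nominal model is negligible.

*Case $\kappa<k$.* We may assume that $\kappa+\eta<k$. Let $s$ and $E$ attain $h$, so that $h\ge\varepsilon^{\kappa+\eta/2}$ by Lemma 4. Perform one screen and then $N=\lceil\varepsilon^{-\kappa-\eta}\rceil$ *blocks*. A block begins with a shuffle. If the nominal state is then $s$, the user performs $E$ and records the resulting word. Otherwise the user records a blank.

First run the blocks on the restart process. There the nominal state is read from the current vertex, and an exposure during $E$ ends the block with a special record. Conditionally on the earlier blocks, the law of a record is at negligible distance from a fixed law. Call this law $\mu$ for the nominal model and $\mu'$ for the restart process. Writing $p_\varepsilon=\pi_\varepsilon(Z_s)$, we have $\mu(w)=p_0P_s(w)$ and $\mu'(w)=p_\varepsilon\bar Q_s(w)$ for $w\in E$. Therefore
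$$\mathrm{aff}(\mu,\mu')=\sqrt{p_0p_\varepsilon}\,(1-h)+\sqrt{(1-p_0)(1-p_\varepsilon)}\le1-ch.$$
Apply to the records the likelihood ratio test between $\mu^{\otimes N}$ and $\mu'^{\otimes N}$. By (1), its two errors sum to at most $(1-ch)^N$ plus a negligible term. This tends to $0$.

It remains to pass to the implementation, which agrees with the restart process until the first exposure. We may assume that the screen ended in $H$. The first shuffle then has an exposure with probability $O(\varepsilon\ell)$. Each later period, from the end of one shuffle to the end of the next or of the test, lasts at most $3\ell$ rounds. In the restart process it starts at negligible distance from $\pi_\varepsilon$. By Lemma 1(b), the probability of any exposure is at most $CN(\ell\varepsilon)^k+o(1)$, which tends to $0$. ∎

*Proof of Theorem 1.* Let $\kappa<\infty$. It suffices to consider $0<\eta<1$, and we use that $\Delta^\sigma_T$ is nondecreasing in $T$.

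For $T=\lfloor\varepsilon^{-\kappa+\eta}\rfloor$, Lemmas 4 and 5 give $\Delta_T\to0$. Hence $W\ge T(1-\Delta_T)\ge c\varepsilon^{-\kappa+\eta}$.

Lemma 6, applied with $\eta/2$, gives a test of at most $L\le\varepsilon^{-\kappa-\eta}$ rounds, so $\Delta_L\to1$. For small $\varepsilon$, each repetition of this test errs with conditional probability at most $1/16$. The majority of $m$ repetitions then errs with probability at most $2^m16^{-m/2}=2^{-m}$ on either machine. Hence
$$W\le\sum_{T\ge0}2\cdot2^{-\lfloor T/L\rfloor}=4L.$$
Since $\eta$ is arbitrary, $W=\varepsilon^{-\kappa+o(1)}$.

If $\kappa=\infty$, there are no exposed vertices and $\bar Q_{s_0}=P$. The entry of $b_{s_0}(\varepsilon)$ at $z_0$ is at least some $c\in(0,1]$, so $P(w)\ge c\,Q_\varepsilon(w)$ for all $w$. Thus $1-\Delta_T^\sigma\ge c$ for all $T$ and $\sigma$, and $W=\infty$. ∎

## 5 Computing the Masking Order

We now show that the numbers $\alpha_j$ come from a finite list determined by the fault-free dynamics, and that they can be approximated.

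*Critical moments.* Let $U$ be the representation with $U_s=\mathbb R^{Z_s}$ and $f\cdot a=fM_a(0)/P_s(a)$. A representation is *trivial* if it is isomorphic to the one in which every space is $\mathbb R$ and every map is the identity. The trivial representation is simple, because the nominal model is strongly connected.

For a representation $G$, write $G_w$ for the map $f\mapsto f\cdot w$. For $\alpha>0$, put
$$m_n(\alpha)=\max_s\max_{E\text{ of length }n}\mathbb E_E\|G_w\|^\alpha,\qquad\Lambda_G(\alpha)=\lim_{n\to\infty}\tfrac1n\log m_n(\alpha).$$
The sequence $m_n(\alpha)$ is submultiplicative. So the limit exists in $[-\infty,\infty)$ and equals the infimum. By Hölder's inequality, $\Lambda_G$ is convex. Let
$$\alpha_G=\sup\{\alpha\ge1/2:\Lambda_G(\alpha)\le0\}.$$

**Theorem 2.** *Let $(A,A_\varepsilon)$ be admissible.*

*(a) Suppose that $R_j\ne0$, and consider the representation generated by the functions $R_{j,s}$. Its composition factors are composition factors of $U$. The number $\alpha_j$ is the minimum of $2$ and the numbers $\alpha_G$, where $G$ ranges over its nontrivial composition factors.*

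*(b) There is an algorithm that, given an admissible pair, decides whether $\kappa=\infty$, and otherwise approximates $\kappa$ to any prescribed precision.*

*Proof.* (a) Put $F^{(-1)}=0$. The assignment $e_z\mapsto\chi_{z,J}$ defines a map of representations from $U$ onto $F^{(J)}/F^{(J-1)}$. By the Jordan–Hölder theorem, every composition factor of $F^{(j)}$ is one of $U$, which proves the first claim. The constant functions lie in $F^{(0)}$, so $U$ has a trivial composition factor.

Let $G$ be a nontrivial composition factor of $U$. In bases adapted to a composition series, all the matrices $U_w$ are block triangular. One diagonal block is $(1)$ and another is $G_w$. By triangularity, every entry of $G_w$ is therefore a $2\times2$ minor of $U_w$. It follows that
$$\|G_w\|\le C\,\psi(M_w(0))^2/P_s(w)^2.$$
Lemma 2 now gives $\Lambda_G(1/2)<0$. By convexity, $\Lambda_G$ is negative on $[1/2,\alpha_G)$, and by definition it is positive beyond $\alpha_G$.

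Let $\alpha\ge1$. If $\alpha<\alpha_G$, then $\sum_nm_n(\alpha)$ is finite and bounds $\mathbb E_E\|G_w\|^\alpha$ for every experiment. So $G$ is $\alpha$-tame. If $\alpha>\alpha_G$, then $m_n(\alpha)$ grows exponentially, and some basis vector is not $\alpha$-tame. Trivial representations are always tame.

By Lemma 3(a), the functions $R_{j,s}$ are all tame exactly when the representation they generate is tame. By Lemma 3(b), this happens exactly when all its composition factors are tame. This proves (a).

(b) The number $k$ is the length of a shortest path. All the $R_j$ vanish exactly when $\bar Q_s=P_s$ for all $s$. This is an equivalence problem for weighted automata over the field $\mathbb Q(\varepsilon)$, which is decided by linear algebra. So we can decide whether $\kappa=\infty$.

If $\kappa<\infty$, we can find an upper bound on it, namely $k$ or $2j$ for some $j$ with $R_j\neq0$. Only the indices $j$ up to that bound matter. For each of them, linear algebra gives rational matrices for the representation generated by the $R_{j,s}$.

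The existence of a proper nonzero subrepresentation is a first-order statement over the reals, and so is triviality. The first-order theory of the reals is decidable, and algebraic witnesses can be computed [2]. We can therefore compute the nontrivial composition factors $G$, with real algebraic entries. Give them Euclidean norms.

It remains to approximate $\min(2,\alpha_G)$, which is at least $1$ by (a). For rational $\alpha\in(1,2)$ and $n\ge1$, consider two decidable conditions:

1. $m_n(\alpha)<1$;
2. every vector of $G$ satisfies (2) for some experiment of depth at most $n$.

Condition 1 implies $\alpha\le\alpha_G$. It holds for some $n$ whenever $\alpha<\alpha_G$.

Condition 2, when iterated, shows that $G$ is not $\alpha$-tame, so it implies $\alpha\ge\alpha_G$. It holds for some $n$ whenever $\alpha>\alpha_G$. Indeed, in that case $G^\alpha=0$ because $G$ is simple, and Lemma 3(c) applies.

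Start from the interval $[1,2]$ and enumerate all pairs $(\alpha,n)$. The resulting lower and upper bounds converge to $\min(2,\alpha_G)$. ∎

*Comparison with the masking game.* If the nominal outputs are not random, then $P_s(w)=1$ for allowed words. Lemma 1(b) then gives $R_j=0$ for $j<k$, so $\kappa=k$. For instance, take the three-bit memory cell of [6], with fault probability $\varepsilon$ and with each operation followed, within the same round, by a tick that may refresh the cell or flip a bit. It is self-stabilizing, its only broken vertex is $\bot$, and $\kappa=2$. Random outputs change the picture.

**Example 2.** In Example 1, $k=\infty$. The only nontrivial factor $G$ of $U$ is one-dimensional. It multiplies by $2r$ on output $1$ and by $0$ on output $0$. Hence $\Lambda_G(\alpha)=\log\big((2r)^\alpha/2\big)$ and $\alpha_G=1/\log_2(2r)$.

The stationary probability of $\mathtt{stuck}$ is $\varepsilon/(1-r+\varepsilon)$. Counting only the runs that never change state, we get
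$$R_1(1^n)\ge c(2r)^n-C(n+1).$$
So $R_1$ is not $\alpha$-tame for $\alpha>\alpha_G$, and Theorem 2(a) gives
$$\kappa=\min\Big\{2,\ \frac1{\log_2(2r)}\Big\}.$$

In the game, $V(\mathtt{ok})=1/\varepsilon+V(\mathtt{stuck})$, and each round played in $\mathtt{stuck}$ causes a disagreement with probability $1/2$. So $V(\varepsilon)=\Theta(1/\varepsilon)$ for every $r$. The masking order, in contrast, rises from near $1$ to $2$ as recovery becomes faster.

**Corollary 1.**

*(a) There is an admissible pair for which no positive semialgebraic function of $\varepsilon$ equals $W(\varepsilon)\,\varepsilon^{o(1)}$.*

*(b) There are two admissible implementations of one nominal model whose game values and masking times satisfy $V_2/V_1=1/\varepsilon$ and $W_2/W_1=\varepsilon^{1+o(1)}$.*

*Proof.* (a) Take $r=3/4$ in Example 2. Then $\kappa=\log2/\log(3/2)=1.709\ldots$ is irrational, and indeed transcendental by the Gelfond–Schneider theorem. A positive semialgebraic function has a Puiseux expansion at $0$, so it is $\Theta(\varepsilon^{-\gamma})$ for a rational $\gamma$ [2].

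(b) Take the fair bit generator as the nominal model. The first implementation has one state and outputs $1$ with probability $1/2+\varepsilon^2$. Then $V_1=\varepsilon^{-2}$. Here $k=\infty$, $U$ is trivial, $R_1=0$ and $R_2\ne0$, so $\kappa=4$.

The second implementation has one state. It outputs a forbidden symbol with probability $\varepsilon^3$, and a fair bit otherwise. Then $V_2=\varepsilon^{-3}$ and $\kappa=k=3$. Theorem 1 concludes. ∎

*Limits of computation.* Theorem 2(b) cannot be improved to exact comparison, and it fails without (H3). We use two known undecidability results.

- It is undecidable whether a finite set of nonnegative rational matrices $B_i$ has joint spectral radius $\rho=\lim_n\max\|B_{i_1}\cdots B_{i_n}\|^{1/n}$ at most $1$ [3].
- Suppose that a rational probabilistic automaton either accepts some word with probability greater than $2/3$, or accepts every word with probability at most $1/3$. It is undecidable which case holds [20].

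**Theorem 3.**

*(a) For admissible pairs, it is undecidable whether $\kappa\ge2$.*

*(b) Fix an integer $K\ge3$. Given a pair that satisfies (H1) and (H2), and for which either $W=O(\varepsilon^{-2})$ or $W=\Omega(\varepsilon^{-K})$, it is undecidable which case holds.*

*Proof.* (a) Given $d\times d$ matrices $B_i$, for $i\in I$, choose a rational $\theta\in(0,1)$ such that all row sums of the matrices $\theta B_i$ are at most $1/2$. The nominal model has one state, and outputs $1$ with probability $\theta^2$ and $0$ otherwise.

The implementation does the same in its initial state $\mathtt{ok}$. Independently, with probability $\varepsilon$, it moves from there to a uniformly random state in $\{1,\dots,d\}$. In such a state $x$, on input $i$, it outputs $1$ and moves to $y$ with probability $\theta B_i(x,y)$. Otherwise it outputs $0$ and returns to $\mathtt{ok}$. The implementation is self-stabilizing, the pair is admissible, and $k=\infty$.

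The vector $e_{\mathtt{ok}}$ spans a trivial subrepresentation of $U$. On the quotient, $(i,1)$ acts by $B_i/\theta$ and $(i,0)$ acts by $0$. For this quotient,
$$\Lambda(\alpha)=(2-\alpha)\log\theta+\alpha\log\rho.$$
If $\rho\le1$, then $\Lambda(\alpha)<0$ for all $\alpha<2$. By Theorem 2(a), every $\alpha_j$ equals $2$, so $\kappa\ge2$.

If $\rho>1$, then $\Lambda(\alpha)>0$ for some $\alpha\in(1,2)$. Let $w$ have inputs $i_1,\dots,i_n$ and all outputs equal to $1$. Each state $x\ne\mathtt{ok}$ has stationary probability $\Theta(\varepsilon)$. Counting the runs that stay in $\mathtt{ok}$ or stay outside it gives
$$R_1(w)\ge c\,\theta^{-n}\|B_{i_1}\cdots B_{i_n}\|-C(n+1).$$
Since $P(w)=\theta^{2n}$, the function $R_1$ is not $\alpha$-tame. So $\kappa<2$.

(b) We use an amplification gadget of the kind found in [15]. The nominal model has one state and always outputs $\mathtt{ok}$. The inputs are the letters of the given probabilistic automaton and three separators. The separators cut the input into *trials*, *batches* of trials, and *epochs* of batches. Unfinished trials and batches are discarded.

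On the first input of each epoch, the implementation tosses a hidden fair coin. In each trial it runs the automaton afresh. A batch is a *hit* if the coin shows heads and all its trials accept, or if the coin shows tails and all its trials reject. An epoch *passes* if the coin shows heads and there is a hit, or if it shows tails and there is none.

A counter starts at $0$. After an epoch that passes, it is incremented with probability $\varepsilon$. After any other epoch it is reset. The implementation outputs $\mathtt{ok}$ until the counter reaches $K$, when it outputs a forbidden symbol.

This is a finite machine. An empty epoch resets the counter with probability $1/2$, so every vertex other than $\bot$ has a fault-free path to $z_0$. Thus (H1) and (H2) hold. The user learns nothing before the forbidden output. So $W$ is the infimum, over fixed input sequences, of the expected time until that output.

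Suppose that every word is accepted with probability at most $1/3$. Then a hit is no more likely with heads than with tails. Epochs therefore pass independently, each with probability at most $1/2$. For the counter to reach $K$ at a given epoch, the last $m$ epochs must pass, for some $m$, and $K$ of them must increment it. This has probability at most
$$\sum_m2^{-m}\binom mK\varepsilon^K=2\varepsilon^K.$$
Hence $\Delta_T\le2T\varepsilon^K$ and $W=\Omega(\varepsilon^{-K})$.

Suppose instead that some word is accepted with probability $p>2/3$. Use it in every trial. Take $n=\lceil\log_2(\varepsilon^{-1}\ln(1/\varepsilon))\rceil$ trials per batch and $N=\lceil p^{-n}\ln(1/\varepsilon)\rceil$ batches per epoch. An epoch fails to pass with probability at most
$$(1-p^n)^N+N(1-p)^n\le\varepsilon+2\ln(1/\varepsilon)\,2^{-n}\le3\varepsilon.$$
It lasts $O(nN)=O(1/\varepsilon)$ rounds, because $1/p<3/2$. With probability at least a positive constant, $\lceil1/\varepsilon\rceil$ consecutive epochs all pass and produce $K$ increments. Hence $W=O(\varepsilon^{-2})$. ∎

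## 6 Related Work

Masking games were introduced in [5] and extended to probabilistic systems in [6]. They are close to the games for bisimilarity distances [4], and the continuity of these distances under perturbation is studied in [11]. Proposition 1 and Corollary 1 show that the game gives a sound guarantee about what users can observe, but one whose order can be wrong.

For two fixed labelled Markov chains, Chen and Kiefer [7] approximate the total variation distance. Kiefer and Sistla [19] construct monitors with exponentially small error, and Darwin and Kiefer [8] analyze the sequential probability ratio test. Our question concerns a family of machines that converges to the specification, observed by a user who chooses inputs adaptively. Its two integer regimes are familiar from highly reliable Markov models [22] and from the square-root law for Markov sources [12]. The passage between linear and quadratic evidence, expressed here by $\varphi$, also drives the detection of sparse mixtures of independent observations [10].

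The closest asymptotic results concern random matrix products. Han and Marcus [16] expand the entropy rate of a perturbed hidden Markov chain in terms $\varepsilon^j$ and $\varepsilon^j\log\varepsilon$, assuming that every unperturbed letter matrix has rank at most one. Condition (H3) asks for rank one only in the limit, and this leaves room for non-integer exponents.

Exponents defined by a moment equation go back to Kesten [18]. Derrida and Hilhorst [9] predicted such a singularity for the Lyapunov exponent of a family of random $2\times2$ matrices, and Genovese, Giacomin and Greenblatt [14] proved it under regularity assumptions. Example 2 rests on the same mechanism. Theorem 1 identifies only the exponent, but it does so in every dimension, with adaptive inputs, reducible matrices, and several competing orders of perturbation.

Several tools in the proof are classical. The stopping argument in Lemma 5 is that of Hellinger processes [17]. The use of $2\times2$ minors for the stability of filters follows Atar and Zeitouni [1]. The growth rate $\Lambda_G$ is a controlled version of the $p$-radius of a set of matrices [21].

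## 7 Concluding remarks

For admissible pairs, we showed that rare faults stay masked for $\varepsilon^{-\kappa+o(1)}$ rounds, and that $\kappa$ can be approximated to any precision. The exponent combines the number of faults that break the system with critical moments of its recovery dynamics. It therefore allows redundancy and speed of recovery to be compared on one scale.

We have not determined the factor $\varepsilon^{o(1)}$ or bounded the running time of the algorithm, which also takes admissibility as a promise. Our proof needs the nominal state to be determined by the trace, and we do not know whether the exponent exists for specifications with hidden state. Finally, Theorem 3(b) makes essential use of inputs, so dormant faults in systems without inputs remain open.
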